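# The biobjective multiarmed bandit: optimal gap-dependent and gap-independent approximate lexicographic regret

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the biobjective multiarmed bandit of Tekin (2019), an arm incurs no regret if it is within $\epsilon$ of the best arm in the first objective and no worse than a lexicographic optimal arm in the second. We replace the known bounds on the expected regret by optimal ones. On each instance, we determine the best coefficient of $\log T$ for every weighting of the two regrets. Attaining it can require committing to an arm that is not lexicographic optimal. In the worst case, we determine the whole tradeoff between the two regrets up to absolute constants, jointly in the number of arms $K$, the horizon $T$ and the tolerance $\epsilon$. In particular, the minimax value of the larger regret has order
$$\sqrt{KT}+\frac{K\log(e+T\epsilon^3/K)}{(\epsilon+(K/T)^{1/3})^2}.$$
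A single algorithm attains both this rate and the best coefficient of $\log T$.

**Key words:** Multiarmed bandit, biobjective learning, lexicographic optimality, asymptotic optimality, minimax regret

## 1. Introduction

A learner in a multiarmed bandit (MAB) often receives two rewards of unequal importance. A cognitive radio, for example, must first avoid interfering with licensed users and only then seek throughput. Tekin [1] modeled such problems by allowing a loss of $\epsilon$ in the first objective and requiring the learner to match a lexicographic optimal arm in the second. Shortfalls in the two objectives are accumulated separately, and together they form the $\epsilon$ lexicographic regret.

The algorithm ALEX of [1] has $O(\log T)$ expected regret on each instance. For bounded means, its worst-case guarantees in the two objectives are $O(\sqrt{KT\log T})$ and $O(\sqrt{KT\log T}+K\epsilon^{-2}\log(T/\epsilon))$. No lower bound is given there. We improve both the gap-dependent and the gap-independent guarantees, and prove matching lower bounds on the expected regret.

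For the gap-dependent regret, we attach to each $\epsilon$ lexicographic optimal arm $b$ an explicit vector $\boldsymbol\Gamma(b)$. It measures the regret, per unit of $\log T$, of verifying that $b$ is acceptable. The best weighted regret is the smallest weighted value of these vectors (Theorems 1 and 3). This coefficient is at most one eighth of the one in [1], and the ratio can be arbitrarily small.

For the gap-independent regret, let $\rho\in(0,1]$, $h=\epsilon+\rho$ and $L=\log(eh/\rho)$. Up to absolute constants, the Pareto frontier of the two worst-case regrets is traced by
$$F_1(\rho)=\rho T+\frac{KL}{h},\qquad F_2(\rho)=\sqrt{KT}+\frac{KL}{h^2}\tag{1}$$
(Theorems 2 and 4). Retuning the tolerance of ALEX gives these rates only up to logarithmic factors. We remove those factors by comparing each arm with the learner's own past average reward. That average becomes more reliable while the learner exploits, so its reliability need not be paid for by initial exploration.

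## 2. Related work

For scalar rewards, the best coefficient of $\log T$ is found in [2] and the minimax rate $\sqrt{KT}$ is attained in [3]. The algorithm in [4] achieves both.

Lexicographic bandits are studied with contexts in [5] and with many objectives in [6]. Without prior information, [6] obtains $\tilde O(T^{2/3})$ regret. Faster rates are obtained in [7, 8] using a parameter that limits how much one objective can gain when a more important one loses. We assume no such limit. In the regret studied here, a surplus in one round also cannot cancel a shortfall in another.

Three other models are close to ours. The regret in objective 1 alone is a lenient regret in the sense of [9], where a gap-dependent lower bound is matched up to a constant factor. In safe bandits [12], one objective is optimized subject to a known threshold on the other. The upper bound there involves the maximum of two divergences and the lower bound their sum, and the same two forms appear in our two noise models. In bandits with cost subsidy [10, 11], the second benchmark is the cheapest of all tolerated arms. This differs from our benchmark unless the tolerance is zero. The bounds in [10] are $\Omega(K^{1/3}T^{2/3})$ and $O(K^{1/3}T^{2/3}\sqrt{\log T})$. Thus the lower bound of Corollary 1 at $\epsilon=0$ is due to [10], and our hard instances are of the same type as theirs.

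Several of our tools come from earlier work. Filtering by one optimistic index and selecting by another is done in [1, 12]. A bonus inversely proportional to the number of selections is used in [13], and adjustable aspiration levels are used in [14]. The scheme of estimating an allocation, testing it and falling back on a safe algorithm follows [15]. Minimizing over several correct answers appears in pure exploration [16].

To our knowledge, neither the vectors $\boldsymbol\Gamma(b)$ nor the frontier (1) has been identified before.

## 3. Problem formulation

We use the model of [1]. Table 1 lists the main symbols.

**Table 1.** Notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathcal A$, $K$ | Arm set and its size | $a_*$ | A lexicographic optimal arm |
| $g_a$ | Distance of $a$ from the best mean in obj. 1 | $\Delta_a^i$ | Gap of $a$ in obj. $i$ |
| $\mathcal G$ | $\epsilon$ lexicographic optimal arms | $\boldsymbol\Gamma(b)$ | Cost of verifying $b$ |
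| $N_a(t)$ | Selections of $a$ before round $t$ | $\hat\mu^i_a(t)$ | Sample mean before round $t$ |

### 3.1. System model

There are $K\ge2$ arms and $T>K$ rounds. The horizon is known, as it is for the expected regret bounds of [1]. An instance $\mu$ assigns a mean $\boldsymbol\mu_a=(\mu^1_a,\mu^2_a)\in\mathbb R^2$ to each arm. In round $t$ the learner selects $a(t)$ and observes $\boldsymbol r(t)=\boldsymbol\mu_{a(t)}+\boldsymbol\kappa(t)$. Given the past and $a(t)$, each $\kappa^i(t)$ is 1-sub-Gaussian, meaning that the conditional expectation of $e^{x\kappa^i(t)}$ is at most $e^{x^2/2}$ for all real $x$.

We index two noise models by $p\in\{2,\infty\}$.

- In model $p=\infty$, which is that of [1], the two coordinates may be arbitrarily dependent. In its *Gaussian version*, $\kappa^1(t)=\kappa^2(t)$ is standard normal.
- In model $p=2$, the coordinates are conditionally independent. In its *Gaussian version*, they are independent standard normals.

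Let $p'$ be the exponent conjugate to $p$. If $\|v\|_{p'}=1$, then $\langle v,\boldsymbol\kappa(t)\rangle$ is conditionally 1-sub-Gaussian. This follows from convexity when $p=\infty$ and from independence when $p=2$.

### 3.2. Approximate lexicographic optimality

Let $\mu^1_*=\max_a\mu^1_a$, $g_a=\mu^1_*-\mu^1_a$ and $\mu^2_*=\max\{\mu^2_a:g_a=0\}$. The lexicographic optimal arms form the set $\mathcal A_*=\{a:\boldsymbol\mu_a=(\mu^1_*,\mu^2_*)\}$, and we fix $a_*\in\mathcal A_*$. For $\epsilon\ge0$, the gaps are
$$\Delta^1_a=[g_a-\epsilon]_+,\qquad \Delta^2_a=[\mu^2_*-\mu^2_a]_+ .$$
Write $\mathcal S_i=\{a:\Delta^i_a>0\}$ and $\Delta^i_{\max}=\max_a\Delta^i_a$. The $\epsilon$ lexicographic optimal arms form $\mathcal G=\mathcal A\setminus(\mathcal S_1\cup\mathcal S_2)$.

For $\epsilon>0$, let $\mathcal G^\circ=\{b\in\mathcal G:g_b<\epsilon\}$. This set contains $\mathcal A_*$, and it equals $\mathcal G$ unless some arm has $g_b=\epsilon$ exactly. For $b\in\mathcal G$, define
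$$D_{a,b}=\min\Big\{\mu^1_b+\epsilon-\mu^1_a,\ \big\|\big(g_a,[\mu^2_b-\mu^2_a]_+\big)\big\|_p\Big\},\qquad \Gamma^i(b)=\sum_{a\in\mathcal S_i}\frac{2\Delta^i_a}{(D_{a,b})^2},\tag{2}$$
and $\boldsymbol\Gamma(b)=(\Gamma^1(b),\Gamma^2(b))\in[0,\infty]^2$.

The two terms in $D_{a,b}$ correspond to the two ways in which raising arm $a$ can disqualify $b$. Arm $a$ can exceed $b$ by more than $\epsilon$ in objective 1. It can also become lexicographic optimal while exceeding $b$ in objective 2. Note that
$$D_{a,b}>0\quad\text{for } b\in\mathcal G^\circ,\ a\notin\mathcal A_*.\tag{3}$$
Indeed, the first term is $\epsilon-g_b+g_a>0$, and the second vanishes only if $g_a=0$ and $\mu^2_a\ge\mu^2_b\ge\mu^2_*$.

### 3.3. Regret definition

The $\epsilon$ lexicographic regret is $\mathbf{Reg}(T)=(\mathrm{Reg}^1(T),\mathrm{Reg}^2(T))$, where $\mathrm{Reg}^i(T)=\sum_{t\le T}\Delta^i_{a(t)}$. We compare regret vectors through weights $w\in[0,\infty)^2$, with the convention $0\cdot\infty=0$. An algorithm, which may depend on $T$, is *consistent* if both expected regrets are $o(T^\alpha)$ on every instance and for every $\alpha>0$.

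## 4. The learning algorithms

The first algorithm is Self-thresholded Lexicographic Exploration (SLEX). Its parameter $\rho>0$ selects a point of the frontier (1). It runs in phases $j=0,1,\dots$ of lengths $T_j$, where
$$h=\epsilon+\rho,\qquad L=\log\frac{eh}{\rho},\qquad q=\Big\lceil\frac{8h}\rho\Big\rceil,$$
$$\gamma_j=\frac{2^{-j}h}{20},\qquad \beta_j=\frac{4^j\cdot60L}{h},\qquad T_j=q^jK\Big\lceil\frac{\beta_0}{\gamma_0}\Big\rceil .$$
Since $8\le q\le9h/\rho$, these satisfy
$$\beta_j\gamma_j=3L\,2^j,\qquad \gamma_jT_j\ge K\beta_j,\qquad e^{3L}\ge2q.\tag{4}$$
The indices in a round $t$ of phase $j$ are
$$u^1_a(t)=\hat\mu^1_a(t)+\frac{\beta_j}{N_a(t)},\qquad u^2_a(t)=\hat\mu^2_a(t)+\min\bigg\{\frac{\sqrt{T/K}}{N_a(t)},\ 2\sqrt{\frac{\log T}{N_a(t)}}\bigg\}.$$
Counters and sample means are kept from one phase to the next.

**Algorithm 1** SLEX (input: $\epsilon\ge0$, $\rho$, $T$)

1. Select each arm once (the *initialization*), and set $\theta_0=\infty$.
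2. For $j=0,1,\dots$, until the horizon is reached:
   - In each of the $T_j$ rounds of phase $j$, call $a$ a *candidate* if $u^1_a(t)\ge\theta_j$. Select a candidate with the largest $u^2_a(t)$. If there is no candidate, select an arm with the largest $u^1_a(t)$.
   - Let $\bar r_j$ be the average of $r^1(t)$ over the phase, and set $\theta_{j+1}=\bar r_j-2\gamma_j$.

The second algorithm is Certified Lexicographic Exploration (CLEX). It uses a short pilot to guess which acceptable arm is cheapest to verify. It then checks the pilot against new samples. Put
$$\eta=(\log T)^{-1/4},\qquad n_0=\lceil\eta^{-3}\rceil,\qquad M=K\big(n_0+\lceil2\eta^{-2}\log T\rceil\big),$$
$$\rho_*=\min\{(K/T)^{1/3},\ K/(T\epsilon^2)\}.$$
To *fall back* means to discard all data and spend the remaining rounds on a new run of SLEX with input $(\epsilon,\rho_*,T)$.

**Algorithm 2** CLEX (input: $\epsilon>0$, $p$, $w$, $T$)

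1. If $M>\sqrt{KT}$, fall back.
2. Select each arm $n_0$ times, obtaining sample means $\tilde{\boldsymbol\mu}_a$. Set $\tilde\mu^1_*=\max_a\tilde\mu^1_a$, $\tilde g_a=\tilde\mu^1_*-\tilde\mu^1_a$ and $\tilde\mu^2_*=\max\{\tilde\mu^2_a:\tilde g_a\le2\eta\}$. Define $\tilde\Delta^i_a$ and $\tilde D_{a,b}$ by substituting these estimates in Section 3.2. Let
$$\tilde{\mathcal A}=\{a:\tilde g_a\le2\eta,\ \tilde\mu^2_a\ge\tilde\mu^2_*-2\eta\},\qquad \tilde{\mathcal G}=\{a:\tilde g_a\le\epsilon-8\eta,\ \tilde\mu^2_a\ge\tilde\mu^2_*-2\eta\}.$$
3. Fall back if $\tilde{\mathcal G}$ is empty, or if $\tilde D_{a,b}<11\eta$ for some $a\notin\tilde{\mathcal A}$ and $b\in\tilde{\mathcal G}$.
4. Choose $b\in\tilde{\mathcal G}$ minimizing $\sum_{a\notin\tilde{\mathcal A}}2(w_1\tilde\Delta^1_a+w_2\tilde\Delta^2_a)/(\tilde D_{a,b})^2$, and let $\mathcal B=\tilde{\mathcal A}\cup\{b\}$. Set $d_a=\eta$ for $a\in\mathcal B$ and $d_a=\tilde D_{a,b}-10\eta$ otherwise.
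5. Select each arm $a$ another $n_a=\lceil2\log T/d_a^2\rceil$ times. Let $\check{\boldsymbol\mu}_a$ be the mean of these new samples.
6. If $\|\check{\boldsymbol\mu}_a-\tilde{\boldsymbol\mu}_a\|_\infty>2\eta$ for some $a$, fall back. Otherwise *accept*: discard all data, select each arm of $\mathcal B$ once, and from then on select an arm of $\mathcal B$ with the largest $u^2_a(t)$.

Because $d_a\ge\eta$, steps 2–5 take at most $M$ rounds.

## 5. Regret analysis

### 5.1. Upper bounds

All the concentration that we need comes from one standard inequality.

**Lemma 1** *Let $\|v\|_{p'}=1$, and let $I(t)\in\{0,1\}$ be determined before $\boldsymbol r(t)$ is observed. Put $S(t)=\sum_{s\le t}I(s)\langle v,\boldsymbol\kappa(s)\rangle$ and $n(t)=\sum_{s\le t}I(s)$. For $\gamma,z,x>0$ and any integer $n\ge1$,*
$$\Pr(\exists t:S(t)\ge\gamma n(t)+z)\le e^{-2\gamma z},\qquad \Pr(\exists t:n(t)=n,\ S(t)\ge nx)\le e^{-nx^2/2}.$$

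**Proof** The process $\exp(2\gamma S(t)-2\gamma^2n(t))$ is a nonnegative supermartingale that starts at 1. Ville's maximal inequality gives the first bound. For the second, take $\gamma=x/2$ and $z=nx/2$. □

Say that a random variable $U\ge0$ has *scale* $s$ if $\mathrm E[e^{U/s}]\le2$. In that case $\Pr(U>u)\le2e^{-u/s}$. By convexity, a sum of variables with scales $s_k$ has scale $\sum_ks_k$, whatever their dependence. If $\Pr(U>u)\le e^{-2u/s}$ for all $u>0$, then $U$ has scale $s$ and mean at most $s/2$.

With suprema over the rounds after initialization, define
$$Y^i_a(\beta)=\sup_t\Big[\mu^i_a-\hat\mu^i_a(t)-\frac\beta{N_a(t)}\Big]_+,\qquad Z^i_a(\gamma)=\sup_tN_a(t)\big[\hat\mu^i_a(t)-\mu^i_a-\gamma\big]_+ .$$
Lemma 1 gives
$$\Pr(Y^i_a(\beta)>y)\le e^{-2\beta y},\qquad \Pr(Z^i_a(\gamma)>z)\le e^{-2\gamma z}.\tag{5}$$
These variables therefore have scales $1/\beta$ and $1/\gamma$.

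**Lemma 2** *Let $\mathcal T$ be a set of rounds after initialization and let $x$ be a number, both possibly random. Suppose that $\hat\mu^i_{a(t)}(t)+\beta/N_{a(t)}(t)\ge x$ for all $t\in\mathcal T$. Then*
$$\sum_{t\in\mathcal T}[x-\gamma-\mu^i_{a(t)}]_+\le K\beta+\sum_aZ^i_a(\gamma).$$

**Proof** Let $t$ be the last round of $\mathcal T$ in which $a$ is selected. Because of the initialization, $a$ is selected at most $N_a(t)$ times in $\mathcal T$. The hypothesis gives $N_a(t)(x-\gamma-\mu^i_a)\le\beta+Z^i_a(\gamma)$. Take positive parts and sum over $a$. □

Let $J$ be the index of the last phase that SLEX begins. It is deterministic. Write $Y_j=Y^1_{a_*}(\beta_j)$ and $Z_j=\sum_aZ^1_a(\gamma_j)$. The threshold may fall in every phase, but the next lemma shows that its total fall is small.

**Lemma 3** *For SLEX there is a random variable $X$ of scale $4/\beta_0$ such that*
$$\mathrm{Reg}^1(T)\le K\Delta^1_{\max}+T[X+h/2-\epsilon]_++\sum_{j=0}^J(K\beta_j+Z_j).\tag{6}$$
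*Consequently, $\mathrm E[\mathrm{Reg}^1(T)]\le3\rho T+480KL/h+K\Delta^1_{\max}$.*

**Proof** Let $H_j=\max\{\mu^1_*-\theta_j,\,Y_j\}$, so that $H_0=Y_0$. In phase $j$, the selected arm satisfies $u^1_{a(t)}(t)\ge\min\{\theta_j,u^1_{a_*}(t)\}\ge\mu^1_*-H_j$. By Lemma 2,
$$\sum_{t\in\text{phase }j}[g_{a(t)}-H_j-\gamma_j]_+\le K\beta_j+Z_j.\tag{7}$$
For $j<J$, put
$$V_j=\Big[-\sum_{t\in\text{phase }j}\kappa^1(t)-\gamma_jT_j\Big]_+,\qquad Q_j=\frac{V_j+Z_j}{T_j}.$$
Eq. (7) and $K\beta_j\le\gamma_jT_j$ give $\mu^1_*-\bar r_j\le H_j+3\gamma_j+Q_j$. Hence
$$H_{j+1}\le H_j+5\gamma_j+Q_j+Y_{j+1}.$$
Set $X=\sum_{j\le J}Y_j+\sum_{j<J}Q_j$. Since $5\sum_{j\ge0}\gamma_j=h/2$, we obtain $H_j+\gamma_j\le X+h/2$ for all $j\le J$. Therefore
$$\Delta^1_a\le[g_a-H_j-\gamma_j]_++[X+h/2-\epsilon]_+,$$
and (6) follows from (7).

By Lemma 1, $V_j$ has scale $1/\gamma_j$. Thus $Q_j$ has scale $(K+1)/(\gamma_jT_j)\le2/\beta_j$, and $X$ has scale $\sum_j3/\beta_j\le4/\beta_0$.

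We now take expectations in (6). Because $h/2-\epsilon=\rho-h/2$,
$$\mathrm E[X+h/2-\epsilon]_+\le\rho+\int_{h/2}^\infty2e^{-\beta_0x/4}dx=\rho+\frac8{\beta_0}e^{-\beta_0h/8}\le\rho+he^{-L}\le2\rho .$$
Also $\mathrm E[Z_j]\le K/(2\gamma_j)\le K\beta_j/6$, so the sum in (6) has mean at most $2K\beta_J$. If $J\le1$, this is at most $8K\beta_0=480KL/h$. If $J\ge2$, then
$$\rho T\ge\rho T_{J-1}\ge8^{J-1}hK\beta_0/\gamma_0=20\cdot8^{J-1}K\beta_0\ge2K\beta_J.\qquad\square$$

The threshold is also rarely high enough to exclude $a_*$.

**Lemma 4** *For $j<J$, the probability that $a_*$ is not a candidate in some round of phase $j+1$ is at most $2e^{-\beta_j\gamma_j}$. The expected number of rounds in which $a_*$ is not a candidate, counting the initialization, is at most $4K+3600KL/h^2$.*

**Proof** Suppose that $\bar r_j\le\mu^1_*+\gamma_j$ and $Y_{j+1}\le\gamma_j$. Then $\theta_{j+1}\le\mu^1_*-\gamma_j\le u^1_{a_*}(t)$ throughout phase $j+1$.

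No mean in objective 1 exceeds $\mu^1_*$. So by Lemma 1 and (4), the first condition fails with probability at most $e^{-T_j\gamma_j^2/2}\le e^{-\beta_j\gamma_j}$. By (5), the second fails with probability at most $e^{-8\beta_j\gamma_j}$. This proves the first claim.

By (4), $e^{-\beta_j\gamma_j}\le(2q)^{-(j+1)}$. The expected number of rounds is therefore at most
$$K+T_0+\sum_{j\ge0}2T_{j+1}(2q)^{-(j+1)}=K+3T_0,$$
and $T_0\le K+1200KL/h^2$. □

The next lemma covers the other rounds of SLEX, as well as the rounds of CLEX after acceptance.

**Lemma 5** *Suppose a learner selects each arm of a set $\mathcal B\subseteq\mathcal A$ once and afterwards stays in $\mathcal B$. Fix $a'\in\mathcal B$ with $\mu^2_{a'}\ge\mu^2_*$. Let $\mathcal T$ consist of the later rounds in which $u^2_{a(t)}(t)\ge u^2_{a'}(t)$. Then*
$$\mathrm E\sum_{t\in\mathcal T}\Delta^2_{a(t)}\le3\sqrt{KT}+2K\Delta^2_{\max}.$$
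*On a fixed instance, this expectation is also $O(\log T)$.*

**Proof** Let $\beta=\sqrt{T/K}$ and $Y=Y^2_{a'}(\beta)$. Let $\mathcal E$ be the event that $|\hat\mu^2_a(t)-\mu^2_a|\le2\sqrt{\log T/N_a(t)}$ for all $a\in\mathcal B$ and all rounds after initialization. Lemma 1 and a union bound give $\Pr(\mathcal E^c)\le2K/T$, so $\mathcal E^c$ contributes at most $2K\Delta^2_{\max}$.

On $\mathcal E$ we have $u^2_{a'}(t)\ge\mu^2_*-Y$. Lemma 2 then gives, for any $\gamma>0$,
$$\sum_{t\in\mathcal T}\Delta^2_{a(t)}\le T(Y+\gamma)+K\beta+\sum_{a\in\mathcal B}Z^2_a(\gamma).\tag{8}$$
With $\gamma=1/\beta$, the right side has mean at most $3\sqrt{KT}$ by (5).

For the last claim, assume $\mathcal S_2\neq\emptyset$ and let $\Delta=\min_{a\in\mathcal S_2}\Delta^2_a$. On $\mathcal E\cap\{Y\le\Delta/2\}$, selecting $a\in\mathcal S_2$ in a round $t\in\mathcal T$ requires $4\sqrt{\log T/N_a(t)}\ge\Delta^2_a/2$. This can happen at most $64\log T/(\Delta^2_a)^2$ times. Finally, $T\Pr(Y>\Delta/2)\le Te^{-\Delta\sqrt{T/K}}\to0$. □

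Call the set $\mathcal B$ chosen by CLEX *valid* if all of its arms have $g_a\le\epsilon$ and at least one has $\mu^2_a\ge\mu^2_*$.

**Lemma 6** *On every instance, CLEX accepts an invalid set with probability at most $1/T$.*

**Proof** Condition on a pilot that produces an invalid $\mathcal B$. It suffices to find an arm $a$ and a vector $v$ with $\|v\|_{p'}=1$ such that
$$\langle v,\boldsymbol\mu_a-\tilde{\boldsymbol\mu}_a\rangle\ge d_a+2\eta\|v\|_1.\tag{9}$$
Acceptance then forces $\langle v,\boldsymbol\mu_a-\check{\boldsymbol\mu}_a\rangle\ge d_a$. By Lemma 1, this has probability at most $e^{-n_ad_a^2/2}\le1/T$.

If $|\mu^i_a-\tilde\mu^i_a|\ge3\eta$ for some $a\in\mathcal B$ and some $i$, a signed coordinate vector satisfies (9). Assume that this is not the case. Since $\tilde{\mathcal A}$ is nonempty and $b\in\tilde{\mathcal G}$,
$$\mu^1_*>\tilde\mu^1_*-5\eta,\qquad \mu^2_b>\tilde\mu^2_b-3\eta,\qquad \min_{a'\in\mathcal B}\mu^1_{a'}>\tilde\mu^1_b-5\eta\ge\tilde\mu^1_*+3\eta-\epsilon.\tag{10}$$
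If $a_*$ were in $\mathcal B$, we would have $\mu^1_*<\tilde\mu^1_*+3\eta$, and (10) would make $\mathcal B$ valid. So $a_*\notin\mathcal B$. Take $a=a_*$, for which $\tilde D_{a,b}=d_a+10\eta$. There are two ways in which $\mathcal B$ can be invalid.

*Case 1: some arm of $\mathcal B$ is more than $\epsilon$ below $\mu^1_*$ in objective 1.* By (10),
$$\mu^1_a-\tilde\mu^1_a>\tilde\mu^1_b+\epsilon-\tilde\mu^1_a-5\eta\ge d_a+5\eta,$$
so $v=(1,0)$ satisfies (9).

*Case 2: every arm of $\mathcal B$ is below $\mu^2_*$ in objective 2.* Then $\mu^2_a>\mu^2_b$. Let $x=(\tilde g_a,\tilde\mu^2_b-\tilde\mu^2_a)$. By (10), $\boldsymbol\mu_a-\tilde{\boldsymbol\mu}_a\ge x-(5\eta,5\eta)$ in both coordinates. Choose $v\ge0$ with $\|v\|_{p'}=1$ and $\langle v,x\rangle=\|[x]_+\|_p$. This is possible because $\|[x]_+\|_p\ge\tilde D_{a,b}>0$. Then
$$\langle v,\boldsymbol\mu_a-\tilde{\boldsymbol\mu}_a\rangle\ge d_a+10\eta-5\eta\|v\|_1 .$$
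Since $7\|v\|_1\le7\sqrt2<10$, this gives (9). □

We can now state the gap-dependent result. It allows arbitrary ties between arms.

**Theorem 1** *Let $\epsilon>0$ and $w\in[0,\infty)^2$. On every instance with noise in model $p$, CLEX satisfies*
$$\lim_{T\to\infty}\frac{\langle w,\mathrm E[\mathbf{Reg}(T)]\rangle}{\log T}=\min_{b\in\mathcal G^\circ}\langle w,\boldsymbol\Gamma(b)\rangle,$$
*and each of its two expected regrets is $O(\log T)$.*

**Proof** Fix the instance and take $T$ large, so that step 1 does not fall back. Let $\mathcal P$ be the event that all $2K$ pilot means are within $\eta$ of the true means. By Lemma 1, $\Pr(\mathcal P^c)\le4Ke^{-1/(2\eta)}$.

On $\mathcal P$ we have $|\tilde g_a-g_a|\le2\eta$. Once $\eta$ is small, $\tilde g_a\le2\eta$ holds exactly when $g_a=0$, and so $|\tilde\mu^2_*-\mu^2_*|\le\eta$. Likewise, $\tilde\mu^2_a\ge\tilde\mu^2_*-2\eta$ holds exactly when $\mu^2_a\ge\mu^2_*$, and $\tilde g_a\le\epsilon-8\eta$ holds exactly when $g_a<\epsilon$. Hence $\tilde{\mathcal A}=\mathcal A_*$ and $\tilde{\mathcal G}=\mathcal G^\circ$, and the estimates $\tilde\Delta^i_a$ and $\tilde D_{a,b}$ have error $O(\eta)$.

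By (3), the following therefore hold uniformly on $\mathcal P$ for large $T$:

- Step 3 does not fall back.
- The arm $b$ minimizes $\langle w,\boldsymbol\Gamma(\cdot)\rangle$ over $\mathcal G^\circ$, and $\mathcal B\subseteq\mathcal G$.
- The regret vector of step 5 is $(\boldsymbol\Gamma(b)+o(1))\log T$.

It remains to show that everything else contributes $o(\log T)$ in both objectives. The pilot costs $O(n_0)=o(\log T)$. Step 5 on $\mathcal P^c$ contributes $O(Me^{-1/(2\eta)})=o(1)$. Accepting an invalid set contributes $O(1)$ by Lemma 6. After acceptance on $\mathcal P$ there is no regret.

The remaining outcomes are a fallback and the acceptance of a valid set on $\mathcal P^c$. Together they have probability $o(1)$. Indeed, a fallback on $\mathcal P$ requires a sample mean in step 5 to have error greater than $\eta$. The $d_a$ are bounded on $\mathcal P$, so $n_a\eta^2=\Omega(\sqrt{\log T})$, and Lemma 1 applies.

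In either outcome, the conditional expectation of the subsequent regret is $O(\log T)$. For an accepted valid set, this follows from Lemma 5. For a fallback, $\rho_*T=O(1)$ and $L=O(\log T)$. The claim then follows from Lemmas 3 and 4, and from Lemma 5 with $\mathcal B=\mathcal A$ and $a'=a_*$. □

To compare with [1], note that $D_{a,a_*}\ge\max\{g_a,\min\{\epsilon,\Delta^2_a\}\}$. Therefore
$$\Gamma^1(a_*)\le\sum_{a\in\mathcal S_1}\frac{2\Delta^1_a}{(\Delta^1_a+\epsilon)^2},\qquad \Gamma^2(a_*)\le\sum_{a\in\mathcal S_2}\frac{2\Delta^2_a}{(\min\{\Delta^2_a,\epsilon\})^2}.$$
The coefficients of $\log T$ in Theorem 1 of [1] are
$$\sum_{a\in\mathcal S_1}\frac{16}{\Delta^1_a}\qquad\text{and}\qquad\sum_{a\in\mathcal S_2}\frac{16\Delta^2_a}{(\min\{\Delta^2_a,2\epsilon/3\})^2}.\tag{11}$$
So the choice $b=a_*$ already gains a factor of at least 8 in each objective. Section 6 shows that other choices of $b$ can gain an unbounded factor.

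We turn to the gap-independent bounds.

**Theorem 2** *The following hold on every instance, in either noise model.*

*(a) For all $\epsilon\ge0$ and $\rho>0$, SLEX satisfies*
$$\mathrm E[\mathrm{Reg}^1(T)]\le3\rho T+\frac{480KL}{h}+K\Delta^1_{\max},$$
$$\mathrm E[\mathrm{Reg}^2(T)]\le3\sqrt{KT}+\Big(\frac{3600L}{h^2}+6\Big)K\Delta^2_{\max}.$$

*(b) CLEX satisfies the bounds in (a) with $\rho=\rho_*$, after $(\min\{M,\sqrt{KT}\}+1)\Delta^i_{\max}$ is added to the bound for objective $i$.*

*(c) Let $\epsilon>0$ and $\delta\in(0,1)$. Modify SLEX by taking $h=\epsilon$, $L=\log(9/\delta)$, $T_1=\infty$ and $u^2_a(t)=\hat\mu^2_a(t)+\sqrt{TL/K}/N_a(t)$. With probability at least $1-\delta$,*
$$\mathrm{Reg}^1(T)\le\frac{360KL}\epsilon+K\Delta^1_{\max},\qquad \mathrm{Reg}^2(T)\le\frac72\sqrt{KTL}+\Big(\frac{1200L}{\epsilon^2}+2\Big)K\Delta^2_{\max}.$$

**Proof** (a) The first bound is Lemma 3. Whenever $a_*$ is a candidate, $u^2_{a(t)}(t)\ge u^2_{a_*}(t)$. The second bound thus follows from Lemmas 4 and 5.

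(b) Steps 2–5 last at most $\min\{M,\sqrt{KT}\}$ rounds. Accepting an invalid set contributes at most $\Delta^i_{\max}$ by Lemma 6. After a fallback, (a) applies. After a valid set is accepted, there is no regret in objective 1, and Lemma 5 bounds the expected regret in objective 2 by $3\sqrt{KT}+3K\Delta^2_{\max}$.

(c) Now $J\le1$. Eq. (6) and the first claim of Lemma 4 remain true, because they use the phase lengths only through $\gamma_0T_0\ge K\beta_0$. Let $\beta=\sqrt{TL/K}$ and $\gamma=L/\beta$. Each of the following four events fails with probability at most $2e^{-L}$:

- $X\le\epsilon/2$;
- $Z_0+Z_1\le60KL/\epsilon$;
- $a_*$ is a candidate throughout phase 1;
- $\sum_aZ^2_a(\gamma)\le KL/\gamma$.

In addition, $Y^2_{a_*}(\beta)\le\gamma/2$ fails with probability at most $e^{-L}$. Suppose that all five events hold. The first bound follows from (6), since $K(\beta_0+\beta_1)=300KL/\epsilon$. For the modified index, (8) holds without the event $\mathcal E$, and it bounds the regret of phase 1 in objective 2 by $\frac72\sqrt{KTL}$. At most $K+T_0$ rounds precede that phase. □

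Part (c) removes the logarithms of $K$, $T$ and $1/\epsilon$ from the worst case of the high probability bounds in Theorem 2 of [1]. Unlike those bounds, it is stated for a given horizon.

### 5.2. Lower bounds

In this subsection, $N_a$ is the total number of selections of arm $a$. The first result shows that the coefficient in Theorem 1 cannot be lowered. Its proof applies the change of measure of [2] separately for each arm on which the learner might settle.

**Theorem 3** *Let $\epsilon>0$, and consider an algorithm that is consistent in the Gaussian version of model $p$. For every instance and every $w\in[0,\infty)^2$,*
$$\liminf_{T\to\infty}\frac{\langle w,\mathrm E[\mathbf{Reg}(T)]\rangle}{\log T}\ge\min_{b\in\mathcal G}\langle w,\boldsymbol\Gamma(b)\rangle .$$
*If also $\mathrm E[\mathrm{Reg}^1(T)]=o(\sqrt T)$ uniformly on bounded sets of instances, then $\mathcal G$ can be replaced by $\mathcal G^\circ$.*

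**Proof** Let $\hat b$ be a most selected arm, with ties broken by a fixed rule. If $b$ is not $\epsilon$ lexicographic optimal in an instance $\lambda$, consistency gives
$$\Pr\nolimits_\lambda(\hat b=b)\le\frac KT\,\mathrm E_\lambda[N_b]=o(T^{\alpha-1})\quad\text{for every }\alpha>0.\tag{12}$$
In particular, $\Pr_\mu(\hat b\in\mathcal G)\to1$ on the given instance $\mu$.

Fix $\alpha\in(0,1)$, $b\in\mathcal G$ and $a\notin\mathcal G$, and let $d=D_{a,b}+\alpha$. Form $\lambda$ by shifting only the mean of arm $a$. For $p=\infty$, use the shift $(d,d)$. For $p=2$, use $(d,0)$ if the first term attains the minimum in (2). Otherwise use a vector of Euclidean length $d$ that strictly exceeds $(g_a,[\mu^2_b-\mu^2_a]_+)$ in both coordinates. In every case, either $\lambda^1_a>\mu^1_b+\epsilon$, or both $\lambda^1_a>\mu^1_*$ and $\lambda^2_a>\mu^2_b$. So (12) applies to $b$ and $\lambda$.

The log likelihood ratio of $\mu$ to $\lambda$ is $N_ad^2/2+dW_{N_a}$, where $W$ is a standard Gaussian random walk under $\mu$. With $n=2(1-\alpha)\log T/d^2$, it follows that
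$$\Pr\nolimits_\mu(\hat b=b,\ N_a\le n)\le T^{1-\alpha/2}\Pr\nolimits_\lambda(\hat b=b)+\Pr\nolimits_\mu\Big(\max_{k\le n}dW_k>\frac\alpha2\log T\Big).$$
The first term tends to zero by (12). The second is at most $8/(\alpha^2\log T)$ by Kolmogorov's inequality.

There are finitely many pairs $(a,b)$. Hence, with probability tending to one, $\hat b\in\mathcal G$ and
$$N_a>\frac{2(1-\alpha)\log T}{(D_{a,\hat b}+\alpha)^2}\quad\text{for all }a\notin\mathcal G.$$
Multiply by $w_1\Delta^1_a+w_2\Delta^2_a$, sum over $a$, and bound the result below by its minimum over $\hat b\in\mathcal G$. Taking expectations and letting $T\to\infty$ and then $\alpha\to0$ proves the first claim.

For the second claim, it suffices to show that $\Pr_\mu(\hat b=b)\to0$ whenever $g_b=\epsilon$. Form $\lambda$ by shifting the mean of $b$ by $-T^{-1/2}(1,0)$ if $p=2$, and by $-T^{-1/2}(1,1)$ if $p=\infty$. In $\lambda$, arm $b$ has gap $T^{-1/2}$ in objective 1. The likelihood ratio of $\mu$ to $\lambda$ for $T$ samples of $b$ has second moment $e$ under $\lambda$. By the Cauchy–Schwarz inequality,
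$$\Pr\nolimits_\mu(\hat b=b)^2\le e\Pr\nolimits_\lambda(\hat b=b)\le\frac{eK\,\mathrm E_\lambda[\mathrm{Reg}^1(T)]}{\sqrt T}\to0.\qquad\square$$

Thus CLEX is optimal among all consistent algorithms whenever no arm has $g_b=\epsilon$ exactly. By Theorem 2(b), its expected regret in objective 1 is $O((\log T)^{3/2})$ uniformly on bounded sets. It therefore meets the additional condition of Theorem 3, and among such algorithms it is optimal on every instance.

For the worst case, let $R_i$ be the supremum of $\mathrm E[\mathrm{Reg}^i(T)]$ over instances with means in $[0,1]^2$ and independent standard normal noise. This noise belongs to both models. For $\epsilon\le1/8$ and $\rho\in(0,1]$, Theorem 2(a) shows that SLEX has $R_i\le CF_i(\rho)$ for $i=1,2$, where $C$ is an absolute constant. The next theorem is the converse.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. For all $T>K\ge2$, all $\epsilon\in[0,1/8]$ and every algorithm, some $\rho\in(0,1]$ satisfies both $R_1\ge cF_1(\rho)$ and $R_2\ge cF_2(\rho)$.*

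**Proof** We use two results from [17]. By its Theorem 15.2, every algorithm for the scalar MAB with unit variance Gaussian noise has expected regret at least $\sqrt{(K-1)T}/27$ for some means in $[0,1]$. By its Theorem 14.2, the Bretagnolle–Huber inequality, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for all probability measures $P,Q$ and events $E$.

Making all means in objective 1 equal gives $R_2\ge\sqrt{(K-1)T}/27$. Set $\rho=R_1/T\le1$. This is positive, because the first selection incurs positive expected regret on some instance. It remains to show that $KL/h=O(R_1)$ and $KL/h^2=O(R_2)$.

If $\rho>1/96$, then $L$ and $1/h$ are bounded by absolute constants. The two claims follow from $K\le T\le96R_1$ and $K\le\sqrt{KT}$.

Let $\rho\le1/96$. Put $\Delta=\epsilon+24\rho$ and $s=\epsilon+\Delta\le1/2$. In instance $\mu$, arm 1 has mean $(1/2,1)$ and every other arm has mean $(1/2-s,0)$. The other arms have gaps $\Delta$ and $1$ in the two objectives. Let $a\neq1$ minimize $\mathrm E_\mu[N_a]$, and call this minimum $n$. Then
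$$R_1\ge(K-1)n\Delta,\qquad R_2\ge(K-1)n.\tag{13}$$
Form $\lambda$ by moving the mean of $a$ to $(1/2+s,0)$. In $\lambda$, arm 1 has gap $\Delta$ in objective 1. The divergence between the two laws of the history is $2s^2n$. The inequalities of Markov and Bretagnolle–Huber give
$$\frac{4\rho}\Delta\ge\Pr\nolimits_\mu(N_1\le T/2)+\Pr\nolimits_\lambda(N_1>T/2)\ge\frac12e^{-2s^2n}.$$
Thus $2s^2n\ge\log(3+\epsilon/(8\rho))\ge L/3$, where we used $(3+x/8)^3\ge e(1+x)$ for $x\ge0$. Since $s\le24h$ and $\Delta\ge h$, both claims follow from (13). □

In [1], the order of the regret vector is defined as that of its larger coordinate. The minimax rate for that criterion follows.

**Corollary 1** *For $T>K\ge2$ and $\epsilon\in[0,1/8]$, the infimum of $\max\{R_1,R_2\}$ over all algorithms is within absolute constant factors of*
$$\sqrt{KT}+\frac{K\log(e+T\epsilon^3/K)}{(\epsilon+(K/T)^{1/3})^2}.$$
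*SLEX with $\rho=\rho_*$ attains this rate, where $\rho_*=(K/T)^{1/3}$ if $\epsilon=0$. For $\epsilon>0$, CLEX attains it as well.*

**Proof** Since $h\le9/8$, the quantity $\max\{F_1,F_2\}$ has the order of $\sqrt{KT}+f(\rho)$, where $f(\rho)=\rho T+KL/h^2$. The first term of $f$ increases with $\rho$ and the second decreases. So $\inf f$ is at least the smaller of the two terms at any fixed $\rho$. Let $x=T\epsilon^3/K$.

If $x\le1$, then $\rho_*=(K/T)^{1/3}\ge\epsilon$, and both terms of $f(\rho_*)$ have order $K^{1/3}T^{2/3}$.

If $x>1$, then $\rho_*=\epsilon/x$, and $f(\rho_*)$ has order $K\epsilon^{-2}\log(e+x)$. At $\rho=\epsilon/\sqrt x$, the first term is $K\epsilon^{-2}\sqrt x$ and the second is at least $K(2\epsilon)^{-2}\log(e+e\sqrt x)$. Both are at least a constant multiple of $f(\rho_*)$.

Theorems 2 and 4 complete the proof. □

## 6. Examples

The values in this section are computed from (2) and (11). They are not simulation results.

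### 6.1. A conflict between the two regrets

Let $0<x<\epsilon\le1/3$, and take four arms with means $(0,0)$, $(-\epsilon/2,1)$, $(0,-x)$ and $(-2\epsilon,-1)$. Arm 1 is lexicographic optimal, and $\mathcal G=\mathcal G^\circ=\{1,2\}$. For either value of $p$,
$$\boldsymbol\Gamma(1)=\Big(\frac2{9\epsilon},\ \frac2x+\frac2{9\epsilon^2}\Big),\qquad \boldsymbol\Gamma(2)=\Big(\frac8{25\epsilon},\ \frac{8x}{\epsilon^2}+\frac8{25\epsilon^2}\Big).$$
As $x\to0$, both $\Gamma^2(1)$ and the second coefficient in (11) diverge, while $\boldsymbol\Gamma(2)$ stays bounded. On the other hand, $\Gamma^1(1)<\Gamma^1(2)$. For small $x$, Theorem 3 with $w=(1,1)$ shows that no consistent algorithm attains the best coefficient in both objectives at once. This is why Theorem 1 involves weights.

### 6.2. Multirate multichannel communication

Table 2 uses the nine rate–channel pairs in Table 3 of [1], with fading parameter $m=1$, $\epsilon=0.1$ and $p=\infty$. Three of the pairs are $\epsilon$ lexicographic optimal.

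**Table 2.** Coefficients of $\log T$ for the communication instance of [1].

| | Objective 1 | Objective 2 |
|---|---|---|
| Bound (11) for ALEX | 1371 | 9115 |
| $\boldsymbol\Gamma(b)$ for the lexicographic optimal pair $(1,2)$ | 11.5 | 202.4 |
| $\boldsymbol\Gamma(b)$ for the pair $(2,1)$ | 11.5 | 179.7 |
| $\boldsymbol\Gamma(b)$ for the pair $(1,1)$ | 11.5 | 79.6 |

For any $w$ with $w_2>0$, CLEX attains the last row as $T\to\infty$. Each of its coefficients is more than 100 times smaller than the corresponding bound for ALEX.

## 7. Conclusion

We determined the best coefficient of $\log T$ for the expected $\epsilon$ lexicographic regret and, up to absolute constants, the Pareto frontier of its two worst-case values. CLEX attains that coefficient together with the minimax rate for the larger regret. Our algorithms use the horizon, Theorem 1 is asymptotic, and the constants in Theorem 2 have not been optimized. Versions for an unknown horizon and sharp gap-dependent bounds at moderate horizons remain open.
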